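# OPTIMAL DOMINANCE BOUNDS FOR GENERAL CH-POSYNOMIAL PROGRAMS, WITH APPLICATION TO DEVICE AND INTERCONNECT SIZING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general CH-posynomial program is a sizing problem whose coefficients vary within given ranges. The general dominance property of Cong and He bounds its solutions by extended local refinement (ELR). We show that the property fails for global minimizers, and holds for *consistent* solutions, which are optimal for their own frozen coefficients. We improve it under both readings.

For global minimizers we obtain the tightest bounds that the ranges allow, using polynomially many minimum cuts for discrete sizes, or $2n+1$ convex programs for $n$ continuous sizes. For consistent solutions of nondegenerate continuous programs of degree one, with ranges of ratio at most $\rho$, our bounds are never weaker than ELR and differ by a factor of at most $\rho^n$. They are also no wider than the best bounds for ranges of ratio $\rho^n$. ELR has neither guarantee. When each term has its own coefficient, improving the second guarantee to $\rho^{n^{1-\delta}}$ is NP-hard.

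For continuous sizing of buffered trees under Elmore delay, we find the best bounds on consistent solutions when only device resistances vary. We approximate them within any factor $1+\xi$ when capacitances also vary and each element has at most three children.

## 1. INTRODUCTION

Sizing of devices and wires is a standard way to reduce delay in deep submicron circuits. With constant unit resistances and capacitances, the weighted Elmore delay is a posynomial, and resizing one element at a time preserves lower and upper bounds on the optimum [1, 2]. For continuous wire sizing this process converges linearly [3].

In realistic models the unit values depend on the sizes. Cong and He [4] therefore introduced the general CH-posynomial program, in which only a range is assumed for each coefficient. Their main theorem, the general dominance property, states that the ELR operation preserves bounds on an exact solution. The journal version [5] uses the name bounded CH-program. We know of no stronger result for this class.

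The property has two shortcomings. First, it is false if "exact solution" means a minimizer of the objective. Consider a gate of size $x$ whose unit resistance absorbs an intrinsic delay:

$$f(x)=\frac{a(x)}{x}+x,\qquad a(x)=4+5x,\qquad x\in[1,4]\ \text{ or }\ x\in\{1,2,3,4\}.\tag{1}$$

Since $f=4/x+5+x$, the unique minimizer is $2$. ELR refines the lower bound $1$ by minimizing $a^{min}/x+x=9/x+x$. It returns $3$, which is not a lower bound. The property does hold for consistent solutions, defined in Section 2.1. That may be the intended reading; we have not examined the technical report to which [4] defers its proofs.

Second, even under that reading ELR has no guarantee of tightness. It can make no progress at all with two variables and arbitrarily narrow ranges.

In this paper, we replace ELR by two operations. *Global refinement* is valid under both readings and is best possible for minimizers (Theorem 2). *Shifted refinement* gives guaranteed tightness for consistent solutions of nondegenerate continuous programs (Theorem 3), and its guarantee cannot be improved much in polynomial time unless P = NP (Theorem 4). We then treat continuous tree versions of the two applications in [4]: simultaneous transistor and interconnect sizing (STIS), and global interconnect sizing and spacing (GISS).

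Several of our tools are known.

- Global refinement combines the cut-off test of interval optimization [6] with cut representations of ordered labels [7, 8] and constrained cut values [9].
- The proof of Theorem 3 adapts the cone decomposition of Cook, Gerards, Schrijver and Tardos [10].
- Our measure of looseness follows the level of conservativeness in robust optimization [11].
- Section 3 uses the comparison argument of Topkis [12], in the spirit of [13].

Among related results, persistency methods bound the minimizers of one known discrete objective [14], and the exact hull of the optimal set is NP-hard for interval linear programs [15].

Section 2 develops the theory, Sections 3 and 4 treat the STIS and GISS problems, and Section 5 concludes. All proofs are in the Appendix.

## 2. THEORY OF CH-POSYNOMIAL PROGRAMS

### 2.1. Review of the general dominance property

**Definition 1 (General CH-posynomial Program [4])** *The program minimizes*

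$$f(\mathbf X)=\sum_t c_t(\mathbf X)\,\mu_t(\mathbf X),\qquad 0\le c_t^-\le c_t(\mathbf X)\le c_t^+ .\tag{2}$$

*Each monomial $\mu_t$ has the form $x_j^q/x_i^p$, with $i\ne j$ and integers $0\le p,q\le m$. We call $m\geq 1$ the degree. Each of the $n$ variables $x_i$ ranges over a positive interval $[l_i,u_i]$ (continuous program) or over a finite subset of it (discrete program).*

In [4] the coefficients are products $a_{pi}(\mathbf X)\,b_{qj}(\mathbf X)$ of bounded factors, and $c_t^\pm$ are the products of their extremes. The applications there also weight each pair $(i,j)$. Eqn. (2) covers both forms. Eqn. (1) has the product form, with a second variable fixed at $1$.

For a constant vector $c$, let $f_c=\sum_tc_t\mu_t$. Minimizing $f_c$ is a *simple* program. We write $f^\pm$ for $f_{c^\pm}$.

**Definition 2 (Exact and Consistent Solutions)** *A feasible $\mathbf X^*$ is exact if it minimizes $f$. It is consistent if it minimizes $f_c$ for $c=c(\mathbf X^*)$.*

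Constants are permitted coefficient functions. Hence the possible consistent solutions are precisely the minimizers of $f_c$ with $c^-\le c\le c^+$.

The ELR operation on an upper bound minimizes over $x_k$ with the other variables held at that bound. It uses $c_t^-$ when $x_k$ is in the numerator of $\mu_t$, and $c_t^+$ when it is in the denominator. For a lower bound the choices are exchanged. Ties are broken toward the weaker bound.

**Theorem 1 (General Dominance Property [4], corrected)** *ELR preserves lower and upper bounds on a consistent solution. It need not preserve them on an exact solution.*

### 2.2. Theory of global refinement

**Definition 3 (Global Refinement Operation)** *Let $V=\min f^+$, and let $S$ be the set of feasible $\mathbf X$ with $f^-(\mathbf X)\le V$. Global refinement (GR) replaces the bounds on $x_k$ by its minimum and maximum over $S$.*

**Theorem 2 (Optimal Dominance Property)** *For any discrete or continuous general CH-posynomial program:*

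*(a) Every exact solution and every consistent solution lies within the GR bounds.*

*(b) Each GR bound is attained by an exact solution for some continuous coefficient functions with the given ranges. This also holds within the product form of [4].*

*(c) For a discrete program with at most $w$ sizes per variable, all GR bounds are found by $1+2n\lceil\log_2w\rceil$ minimum cuts in graphs with at most $nw+2$ nodes. For a continuous program they are found by $2n+1$ convex programs.*

Thus no method that uses only the ranges can give tighter bounds on all exact solutions. For example, take $a/x+x$ with $a\in[1,\rho]$ and wide size limits. The optimal bounds are $\sqrt\rho\pm\sqrt{\rho-1}$, whereas ELR returns $[1,\sqrt\rho]$. So the failure seen in Eqn. (1) occurs for every $\rho>1$.

Theorem 2 also shows that a global operation is necessary. If one term not containing $x_k$ has a large enough $c_t^+$, then $S$ is the whole feasible set. Hence no rule that reads only the ranges of terms containing $x_k$ can safely tighten its bounds.

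GR can also improve on ELR for consistent solutions. Let each coefficient of

$$A\,(x_1/x_2+x_2/x_1)+x_1+1/x_1\tag{3}$$

range from the value shown to $\rho$ times that value. Take $A=2$, $\rho=5/4$ and sizes $\{1/4,1,4\}$. ELR cannot move either initial bound. However, $V=7.5$, and $f^-\ge8.25$ except at $(1,1)$, so the GR bounds meet.

### 2.3. Theory of shifted refinement

For consistent solutions we can guarantee more. Write $\mu_t=\exp(\alpha_t\cdot\ln\mathbf X)$. We call a program *regular* if every $c_t^->0$ and the vectors $\alpha_t$ span $\mathbb R^n$. The second condition says that $f_c$ is strictly convex in $\ln\mathbf X$.

For positive ranges, define

$$\rho=\max_t\frac{c_t^+}{c_t^-},\qquad \varepsilon=\tfrac12\ln\rho,\qquad c_t^\circ=\sqrt{c_t^-c_t^+},$$

$$\Gamma(r)=\{c:\ |\ln(c_t/c_t^\circ)|\le r\ \text{ for all } t\}.$$

The given ranges lie in $\Gamma(\varepsilon)$.

**Definition 4 (Looseness)** *Bounds are valid if they enclose all possible consistent solutions. Valid bounds have looseness $\theta$ if they lie within the smallest box enclosing the minimizers of $f_c$ for all $c\in\Gamma(\theta\varepsilon)$.*

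**Definition 5 (Shifted Refinement Operation)** *For a regular continuous program, minimize $f_{c^\circ}$ with the limits on $x_k$ alone removed, and let $\hat x_k$ be the resulting value of $x_k$. Put $\hat x_k=0$ if $x_k$ occurs only in numerators, and $\hat x_k=\infty$ if it occurs only in denominators. Shifted refinement (SR) returns $\hat x_ke^{-\tau}$ and $\hat x_ke^{\tau}$, each clipped to $[l_k,u_k]$, where $\tau=nm^{n-1}\varepsilon$.*

**Theorem 3 (Guaranteed Dominance Property)** *For a regular continuous program of degree $m$:*

*(a) The SR bounds enclose the minimizer of $f_c$ for every $c\in\Gamma(\varepsilon)$. In particular, they are valid.*

*(b) The two bounds on each variable differ by a factor of at most $\rho^{nm^{n-1}}$.*

*(c) They have looseness $nm^n$.*

*(d) For fixed $m$ and rational data, they can be computed within a factor $1+\xi$ in time polynomial in the input size and $\log(1/\xi)$.*

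The STIS and GISS problems have $m=1$, so the factor is $\rho^n$ and the looseness is $n$. Neither depends on the coefficient magnitudes or on the initial bounds.

The factor $\rho^n$ is attained. Take $\sum_{i=1}^n(x_i/x_{i-1}+x_{i-1}/x_i)$ with $x_0=1$ and wide size limits. Coefficients in $\Gamma(\varepsilon)$ can make every optimal ratio $x_i/x_{i-1}$ equal to $e^{\varepsilon}$, or every one equal to $e^{-\varepsilon}$.

ELR has no such guarantee. Consider Eqn. (3) on $[1/M,M]^2$, with any $\rho>1$ and $A\ge M/(\rho-1)$. At the upper bound $(M,M)$, the two unclipped ELR updates have squares

$$\rho\,\frac{AM+1}{A/M+1}\ge M^2\qquad\text{and}\qquad\rho M^2 .$$

So ELR makes no progress, and the lower bound behaves symmetrically. Yet by Theorem 3, all minimizers for $\Gamma(r)$ lie in $[e^{-2r},e^{2r}]^2$. Since $M$ is arbitrary, ELR has no finite looseness even for $n=2$.

Table 1 combines the operations. For consistent solutions its output is never weaker than that of ELR, and on regular continuous programs it retains guarantees (b) and (c).

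| Step | Action |
|---|---|
| 1 | Compute the GR bounds. |
| 2 | If exact solutions are sought, return them. |
| 3 | Intersect with the ELR bounds. |
| 4 | If the program is regular and continuous, intersect with the SR bounds. |
| 5 | Return the result. |

**Table 1. Bound-computation algorithm.**

The next theorem shows that the looseness in Theorem 3 is nearly optimal for $m=1$. It also shows that nearly exponential growth is unavoidable for $m=2$, and that discrete programs admit no analogue.

**Theorem 4** *Fix $0<\delta<1$ and a positive integer $\kappa$, and let each term have its own coefficient range. Unless P = NP, no polynomial-time algorithm always returns valid bounds of looseness*

*(a) $n^{1-\delta}$, for regular continuous programs of degree one;*

*(b) $2^{n^{1-\delta}}$, for regular continuous programs of degree two;*

*(c) $2^{n^\kappa}$, for discrete programs of degree one.*

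## 3. STIS PROBLEM WITH BOUNDED DEVICE RESISTANCE

### 3.1. Problem formulation

Theorem 2 applies to the STIS problem as posed in [4]. For consistent solutions, tree structure lets us avoid the barrier of Theorem 4.

A *buffered tree* is a rooted tree of $n$ devices and wires, each with one continuous size $x_i\in[l_i,u_i]$. This is the gate-sizing version of STIS. The root is a device of fixed size. Element $i$ has the following parameters:

- $a_i>0$, its unit-size resistance times the total weight of the critical stages through it;
- $b_i>0$, its capacitance per unit size;
- $\phi_i$, its effective-fringe capacitance, positive for a wire and zero for a device;
- $\omega_i\ge0$, a fixed load, positive at every leaf.

Its downstream capacitance is

$$D_i=\omega_i+\sum_{j\text{ child of }i}G_j,\qquad G_j=\begin{cases}b_jx_j+\phi_j+D_j&\text{for a wire,}\\ b_jx_j&\text{for a device.}\end{cases}\tag{4}$$

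Apart from terms that are constant once the parameters are frozen, the weighted Elmore delay is

$$T(\mathbf X)=\sum_i\frac{a_i}{x_i}\Big(\frac{\phi_i}{2}+D_i\Big).\tag{5}$$

This program has degree one. It is regular, because each leaf $i$ supplies a term in $1/x_i$, and each other element $i$ supplies a term in $x_j/x_i$ for a child $j$.

**Formulation 1** *Given positive intervals for some of the parameters $a_i$, $b_i$ and (for wires) $\phi_i$, find the best bounds on each $x_k$. These are its least and greatest values among the minimizers of Eqn. (5), as the parameters range independently over their intervals.*

### 3.2. Property and algorithm

**Theorem 5** *Suppose that only the parameters $a_i$ of devices vary. The best upper bound on $x_k$ is attained when $a_i$ is minimum for the devices that are proper ancestors of $k$, and maximum for all other devices. The best lower bound is attained at the opposite choice.*

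Elements driven by the same device share the same choice. Hence two simple programs per device give all the best bounds.

### 3.3. Comparison with ELR

Consider a line of $N$ buffers with $T=\sum_{i=0}^Na_ix_{i+1}/x_i$, where $x_0=x_{N+1}=1$, $a_i\in[1,\rho]$, and the size limits are wide. All terms are equal at an optimum. Theorem 5 therefore gives the best bounds

$$\rho^{\pm k(N+1-k)/(N+1)}.$$

The upper ELR update $x_k\leftarrow\sqrt{\rho\,x_{k-1}x_{k+1}}$ is monotone and fixes the point $x_k=\rho^{k(N+1-k)/2}$. With these ranges ELR never passes that point, and likewise for the lower bound. Its exponent is too large by a factor of at least $(N+1)/2$.

For five buffers and $\rho=2$, the ELR bounds on the middle buffer differ by a factor of at least $512$. The best bounds differ by a factor of $8$.

## 4. GISS PROBLEM WITH BOUNDED CAPACITANCE

### 4.1. Problem formulation

In the symmetric GISS problem, $b_i$ and $\phi_i$ depend on the spacing to neighboring wires. Once they are frozen, the nets decouple. For continuous widths and tree-shaped nets, each net is then an instance of Formulation 1 with varying capacitances. We allow the resistances to vary as well.

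### 4.2. Property and algorithm

**Theorem 6** *Suppose that each element of a buffered tree has at most three children, and that all data are rational. Let any of the parameters $a_i,b_i,\phi_i$ vary as in Formulation 1. For $0<\xi<1$, bounds that enclose the best bounds and are within a factor $1+\xi$ of them can be computed in time polynomial in the input size and $1/\xi$.*

The algorithm is a dynamic program over rounded optimality conditions. Theorem 3 controls the effect of the rounding on the sizes.

## 5. CONCLUSIONS

The general dominance property has two readings, and we have strengthened it under each. For exact solutions, where ELR is invalid, GR gives the optimal bounds. For consistent solutions of regular continuous programs, SR adds a tightness guarantee, which for degree one is nearly optimal unless P = NP. On buffered trees with continuous sizes, the best bounds can be found or approximated under the conditions of Theorems 5 and 6.

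Our results are theoretical, and we report no experiments. The complexity of Formulation 1 with discrete sizes remains open.

## APPENDIX: PROOFS

The substitution $x_i\to1/x_i$ preserves the form of Eqn. (2). In Theorems 1 and 3 it therefore suffices to treat upper bounds.

### A.1. Proof of Theorem 1

Eqn. (1) proves the second statement. For the first, let $\mathbf X^*\le\mathbf X'$ minimize $f_c$, with $c$ in the ranges. Let $P(s)$ be the ELR objective for $x_k=s$ at $\mathbf X'$. Let $P^*(s)$ be $f_c$ with $x_k=s$ and the other variables at $\mathbf X^*$.

Each positive power of $s$ has at least as large a coefficient in $P^*$ as in $P$, and each negative power has at most as large a one. So $P^*-P$ is nondecreasing. If $s<x_k^*$ minimizes $P$, then

$$P(x_k^*)-P(s)\le P^*(x_k^*)-P^*(s)\le0 .$$

Hence the largest minimizer of $P$ is at least $x_k^*$. ∎

### A.2. Proof of Theorem 2

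**(a)** Let $\mathbf X^+$ minimize $f^+$. An exact solution satisfies

$$f^-(\mathbf X^*)\le f(\mathbf X^*)\le f(\mathbf X^+)\le V .$$

For a consistent solution the same chain holds with $f_{c(\mathbf X^*)}$ in place of $f$.

**(b)** We make any given $\mathbf Z\in S$ exact. If $f^-\equiv f^+$, it is exact already. Otherwise $f^+-f^-\ge\Delta>0$ on the box $\prod_i[l_i,u_i]$. Let $K>0$ be a Lipschitz constant of $f^-$ on that box, and put

$$\lambda(\mathbf X)=\min\Big\{1,\sqrt{K\|\mathbf X-\mathbf Z\|/\Delta}\Big\}.$$

Set each coefficient to its minimum plus $\lambda(\mathbf X)$ times the length of its range. In the product form, do this for each factor instead. In both cases

$$c_t(\mathbf X)\ge c_t^-+\lambda^2(c_t^+-c_t^-),\qquad f(\mathbf Z)=f^-(\mathbf Z).$$

Where $\lambda=1$, we have $f=f^+\ge V\ge f(\mathbf Z)$. Elsewhere, $f(\mathbf X)\ge f^-(\mathbf X)+K\|\mathbf X-\mathbf Z\|\ge f(\mathbf Z)$.

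**(c)** The functions $f^\pm$ are convex in $\ln\mathbf X$. So in the continuous case, $V$ and the $2n$ extremes of $\ln x_k$ over $S$ are values of convex programs.

In the discrete case, one minimum cut solves a simple program, as in [7, 8]. Let $w_{i,1}<\dots<w_{i,n_i}$ be the sizes of $x_i$. Create nodes $(i,s)$, where $(i,1)$ is the source and $(i,n_i+1)$ is the sink. Add an infinite arc from each $(i,s+1)$ to $(i,s)$. Finite cuts then correspond to feasible points, with $(i,s)$ on the source side exactly when $x_i\ge w_{i,s}$.

For a term $c\,x_j^q/x_i^p$, put $B_s=w_{j,s}^q$ and $A_r=w_{i,r}^{-p}$, with $B_0=A_{n_i+1}=0$. For $1\le s\le n_j$ and $2\le r\le n_i+1$, add an arc from $(j,s)$ to $(i,r)$ of capacity

$$c\,(B_s-B_{s-1})(A_{r-1}-A_r)\ge0 .$$

The capacities of the cut arcs telescope to the value of the term.

One cut gives $V$. Minimizing $f^-$ subject to $x_k\ge s$ is again a simple program, and its value is nondecreasing in $s$. Binary search finds the largest size $s$ for which the value is at most $V$, using $\lceil\log_2w\rceil$ cuts. Lower bounds are symmetric. ∎

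### A.3. Proof of Theorem 3

Work in the coordinates $y=\ln\mathbf X$, and write $F_c(y)=\sum_tc_te^{\alpha_t\cdot y}$. Let $U_k$ be the SR upper bound.

**A shifted program.** Let $\psi(s)$ be the minimum of $F_{c^\circ}$ with $y_k=s$ and the other coordinates within their limits. This function is strictly convex. It is minimized at $\ln\hat x_k$, or is monotone when that value is infinite. Hence $\ln U_k$ minimizes $\psi(s-\tau)$ over $[\ln l_k,\ln u_k]$.

Let $z$ minimize $F_{c^\circ}$ over the feasible box with its $k$-th interval shifted down by $\tau$. Then $z_k=\ln U_k-\tau$. Adding $\tau$ to $z_k$ gives the minimizer, over the original box, for the coefficients $c_t^\circ e^{-\tau\alpha_{tk}}$. These lie in $\Gamma(m\tau)=\Gamma(nm^n\varepsilon)$. So (c) follows once (a) is proved. Part (b) is immediate from Definition 5.

**Part (a).** Let $y$ minimize $F_c$ for some $c\in\Gamma(\varepsilon)$, and suppose that $y_k>\ln U_k$. Put $d=y-z$, so that $d_k>\tau$.

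Consider the cone of vectors $h$ for which each number $h_i$ and each number $\alpha_t\cdot h$ either is zero or has the same sign as the corresponding number for $d$. It is polyhedral and pointed, and it contains $d$. By Carathéodory's theorem,

$$d=\sum_{r=1}^n\lambda_rh^r,\qquad\lambda_r\ge0,$$

where the $h^r$ generate extreme rays.

We claim that each extreme ray has an integer generator with entries of absolute value at most $m^{n-1}$. A generator $h$ spans the solution space of those equations $h_i=0$ and $\alpha_t\cdot h=0$ that it satisfies. Join $i$ and $j$ in the support of $h$ if some term $x_j^q/x_i^p$ with $p,q\ge1$ has $qh_j=ph_i$. This graph is connected, since the restriction of $h$ to a component satisfies the same equations.

Take a spanning tree. For each tree edge, give the factor $q$ to all vertices on the side of $i$, and the factor $p$ to all vertices on the side of $j$. The products of these factors satisfy all tree equations, so they are proportional to $h$ on its support. They are integers between $1$ and $m^{n-1}$, which proves the claim.

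Use these generators. Since $d_k>nm^{n-1}\varepsilon$, some $h=h^r$ has $h_k>0$ and $\lambda_r>\varepsilon$. If $\alpha_t\cdot h\ne0$, then $|\alpha_t\cdot h|\ge1$. There is no cancellation within the cone, so $\alpha_t\cdot d$ has the same sign and $|\alpha_t\cdot d|>\varepsilon$. Therefore

$$c_te^{\alpha_t\cdot y}-c_t^\circ e^{\alpha_t\cdot z}=c_t^\circ e^{\alpha_t\cdot z}\Big(\frac{c_t}{c_t^\circ}\,e^{\alpha_t\cdot d}-1\Big)$$

has the strict sign of $\alpha_t\cdot h$. By regularity at least one such $t$ exists. Multiplying by $\alpha_t\cdot h$ and summing gives

$$h\cdot\nabla F_c(y)>h\cdot\nabla F_{c^\circ}(z).\tag{6}$$

For small $s>0$, the points $y-sh$ and $z+sh$ are feasible for their respective programs. In a coordinate $i\ne k$, they move toward each other inside the same interval. In coordinate $k$, feasibility follows from $\ln l_k\le z_k+\tau<y_k\le\ln u_k$. Optimality thus gives

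$$h\cdot\nabla F_c(y)\le0\le h\cdot\nabla F_{c^\circ}(z),$$

which contradicts Eqn. (6).

**Part (d).** Let $\ell$ be the input size. If $\ln\hat x_k$ is finite, stationarity in $y_k$ bounds its absolute value by $\mathrm{poly}(\ell)$, because the other variables stay within their limits. On the resulting box the Hessian $\sum_tc_t^\circ e^{\alpha_t\cdot y}\alpha_t\alpha_t^{\mathsf T}$ is at least $2^{-\mathrm{poly}(\ell)}$ times the identity, since the $\alpha_t$ are integral and span $\mathbb R^n$. Objective accuracy $\xi^22^{-\mathrm{poly}(\ell)}$ therefore suffices. The ellipsoid method [16] achieves it in the stated time. ∎

### A.4. Proof of Theorem 4

Take a 3-CNF formula with $N$ variables and $Q$ clauses, each clause on three distinct variables. Let $\theta$ be the stated looseness. We construct a program with ranges $[c_t^\circ/g,\ g\,c_t^\circ]$, so that $\varepsilon=\ln g$. Its target variable has two properties:

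- If the formula is satisfiable, the target equals its upper limit in the minimizer for some $c\in\Gamma(\varepsilon)$.
- Otherwise, the target is at most half that limit in every minimizer for every $c\in\Gamma(\theta\varepsilon)$.

An upper bound of looseness $\theta$ then decides satisfiability.

**Construction for (a) and (b).** For each Boolean variable, create a chain $w_0,\dots,w_K$, with $K$ even. Its two ends represent the two literals, and $w_\ell$ denotes the end for literal $\ell$. The links are the monomials $s_i=w_i^{q_i}/w_{i-1}^{p_i}$.

For (a), take $p_i=q_i=1$. For (b), take $(p_i,q_i)=(1,2)$ when $i\le K/2$, and $(2,1)$ otherwise. In both cases the chain is symmetric under reversal.

Define $h_0=1$, and define $h_i$ and $\nu_i$ by $\nu_i=p_ih_{i-1}=q_ih_i$. Then $h_K=1$, and by telescoping,

$$\ln(w_K/w_0)=\sum_i\frac{\ln s_i}{\nu_i}.\tag{7}$$

Let $\Lambda=\sum_i1/\nu_i$. It equals $K$ in (a) and is at least $2^{K/2}$ in (b). Put

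$$M=(96Q)^2,\qquad \eta=\frac1{2M\Lambda^2},\qquad g=1+\frac{12M^2}{\Lambda}.$$

Add a variable $z_j$ for each clause $j$, and a target $x$. The central objective is

$$f_{c^\circ}=\sum_{\text{links}}\Big(s_i+\frac1{s_i}\Big)+\eta\sum_\ell\Big(w_\ell+\frac1{w_\ell}\Big)+\eta^2\sum_j\Big(z_j+\sum_{\ell\in j}\frac{w_\ell}{z_j}\Big)+\eta^3\Big(\sum_j\frac x{z_j}+\frac1{24x}\Big).$$

Let $E$ be the number of terms, and let $H=2(4E)^{K+1}/\eta$. The limits are $1\le x\le2$, $\ 1\le z_j\le H$ and $1/H\le w_i\le H$. The program is regular.

We have $n\le(2N+Q+1)K$ and $\varepsilon\le12M^2/\Lambda$. So in both cases a polynomially large $K$ gives $\theta\varepsilon\le\ln2$. All data then have polynomial length, and all coefficients considered below are within a factor $2$ of $c^\circ$.

The all-ones point costs at most $2E$. A minimizer therefore has $s_i^{\pm1}\le4E$ and $w_\ell^{\pm1}\le4E/\eta$. Working inward from the nearer end of a chain gives $w_i^{\pm1}\le(4E)^{K+1}/\eta<H$. Thus no chain variable is at a limit. Derivatives below are taken in logarithmic coordinates.

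**Unsatisfiable formula.** Along the direction $(h_0,\dots,h_K)$ on one chain, all links are constant and the derivative of the objective vanishes. The clause terms contribute nonnegatively. So at one end, $cw_\ell-c'/w_\ell\le0$ for some $c,c'\in[\eta/2,2\eta]$. That end has $w_\ell\le2$, and we declare its literal false.

Some clause $j$ now has three false literals. If $z_j>1$, the derivative in $z_j$ is nonpositive, so

$$z_j/2\le2(6+2\eta)/z_j .$$

Hence $z_j<6$ in any case. If $x>1$, the derivative in $x$ is nonpositive, so $x/12\le1/(12x)$, which is impossible. Therefore $x=1$.

**Satisfiable formula.** Orient each chain so that $w_K$ is the true literal. Use the link terms $s_i/g+g/s_i$, and leave the other coefficients central.

Stationarity at the inner variables shows that $J=\nu_i(g/s_i-s_i/g)$ does not depend on $i$. At the ends it gives

$$J=(\eta+P)\,w_K-\frac{\eta}{w_K},\qquad \frac{\eta}{w_0}=J+(\eta+P')\,w_0 ,$$

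where the clause terms contribute $0\le P,P'\le\eta^2Q\le\eta$.

Suppose that $w_K<M$. Then $J<2\eta M$. If $w_0\le1$, the second equation gives $1/w_0\le2M+2\le4M$. So in any case $w_K/w_0<4M^2$.

On the other hand, the definition of $J$ gives $g/s_i\le1+2\eta M/\nu_i$. By Eqn. (7) and Bernoulli's inequality,

$$\ln\frac{w_K}{w_0}\ge\Lambda\ln g-2\eta M\Lambda^2\ge\ln(12M^2)-1>\ln(4M^2).$$

This is a contradiction, so every true literal has size at least $M$.

For each clause, either $z_j=H$, or the derivative in $z_j$ is nonnegative and $z_j^2\ge M$. Hence $z_j\ge96Q$. The derivative in $x$ is at most $\eta^3\big(x/96-1/(24x)\big)$, which is negative for $x<2$. Therefore $x=2$.

**Construction for (c).** There are $n=N+1$ variables. Put $g=1+1/\theta$. Then $g\le2$, and coefficients in $\Gamma(\theta\varepsilon)$ are within a factor $3$ of $c^\circ$.

The target $z$ has sizes $100^s$ for levels $s=1,\dots,Q+1$. For each Boolean variable $v$, the variable $w_v$ has sizes $100^sg$ (true) and $100^s/g$ (false) at every level. If $v$ occurs in clause $s\le Q$, we delete the size at level $s$ that satisfies that clause. Let

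$$f_{c^\circ}=\sum_v\Big(\frac{w_v}z+\frac z{w_v}\Big)+\eta z,\qquad\eta=\frac{(g-1/g)^2}{2\cdot100^{Q+1}} .$$

Given $z$, each $w_v$ chooses a size at the level of $z$. Such a size costs at most $7.5$, while any other costs more than $16$.

For any $c\in\Gamma(\theta\varepsilon)$, each $w_v$ has a best ratio $w_v/z$ in $\{g,1/g\}$, independent of the level. These ratios define an assignment. If the formula is unsatisfiable, the assignment falsifies some clause $s$. All best ratios are then available at level $s$, which is strictly cheaper than level $Q+1$. So $z\le100^Q$.

If the formula is satisfiable, fix a satisfying assignment. Give the two terms of $w_v$ the coefficients $(1/g,g)$ if $v$ is true, and $(g,1/g)$ otherwise. The assigned ratio costs $2$, and the other costs $2+(g-1/g)^2$. Each level $s\le Q$ lacks an assigned ratio, and this penalty exceeds $\eta\,100^{Q+1}$. So $z=100^{Q+1}$. ∎

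### A.5. Proof of Theorem 5

Fix a device $i$ and vary only $a_i$. Let $\mathbf Z$ be the sizes of its proper descendants, and $\mathbf Y$ the remaining sizes other than $x_i$. By Eqn. (4),

$$T=T_1(x_i,\mathbf Y)+\frac{a_i}{x_i}D_i(\mathbf Z)+T_2(\mathbf Z),$$

where $T_1$, $D_i$ and $T_2$ do not involve $a_i$. The functions

$$A(s)=\min_{\mathbf Y}T_1(e^s,\mathbf Y),\qquad B(s)=\min_{\mathbf Z}\big[e^{-s}D_i(\mathbf Z)+T_2(\mathbf Z)\big]$$

are convex, being partial minima of functions convex in logarithmic coordinates. The optimal $\ln x_i$ uniquely minimizes $A(s)+B(s-\ln a_i)$ over its interval.

Increase $\ln a_i$ by $\Delta>0$, and let the minimizer change from $s$ to $s'$.

- If $s'<s$, exchange $s$ and $s'$ between the two problems. By convexity of $B$, the sum of the two objectives does not increase.
- If $s'>s+\Delta$, use $s'-\Delta$ in the old problem and $s+\Delta$ in the new one. Both are feasible, and the $B$ terms are exchanged. By convexity of $A$, the sum does not increase.

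Either case contradicts uniqueness. So $s\le s'\le s+\Delta$. That is, $x_i$ is nondecreasing in $a_i$, and $x_i/a_i$ is nonincreasing.

Each monomial $x_j^q/x_i^p$ is submodular. For a submodular $F$ and $r\le r'$,

$$F(r,\mathbf Y\wedge\mathbf Y')+F(r',\mathbf Y\vee\mathbf Y')\le F(r,\mathbf Y)+F(r',\mathbf Y').$$

So unique minimizers of $F(r,\cdot)$ are nondecreasing in $r$ [12]. Apply this to $T_1$ with $r=x_i$, and to $D_i/r+T_2$ with $r=x_i/a_i$. It shows that $\mathbf Y$ is nondecreasing in $a_i$ and $\mathbf Z$ is nonincreasing. These directions hold for all values of the other parameters, so we may move the parameters to their extremes one at a time. ∎

### A.6. Proof of Theorem 6

We treat the best upper bound $U_k^*$; the lower bound is symmetric.

For a child $j$ of $i$, define the upstream resistance

$$R_j=\begin{cases}a_i/x_i+R_i&\text{if $i$ is a wire,}\\ a_i/x_i&\text{if $i$ is a device.}\end{cases}\tag{8}$$

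For a non-root element put $I_i=b_ix_iR_i$ and $O_i=a_i(\phi_i/2+D_i)/x_i$. Then $\partial T/\partial\ln x_i=I_i-O_i$. By convexity, $\mathbf X$ is optimal exactly when

$$I_i\le O_i\ \text{ if }x_i>l_i,\qquad I_i\ge O_i\ \text{ if }x_i<u_i.\tag{9}$$

**Algorithm.** Let $e^\gamma>1$ be rational. Each nonzero quantity among $x_i,a_i,b_i,\phi_i,R_i,D_i$ lies in a known positive range, whose endpoints have polynomial length. Cover that range by a geometric grid of ratio $e^\gamma$, and include both endpoints.

A *labeling* assigns grid values to all these quantities. It is *good* if Eqns. (4) and (8) hold within a factor $e^{3\gamma}$, and Eqn. (9) holds within a factor $e^{6\gamma}$. Each condition involves only one element and at most three children. Dynamic programming on the tree therefore finds the largest label $\tilde x_k$ in any good labeling, in time polynomial in the input size and $1/\gamma$. We return $e^\gamma\tilde x_k$.

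**Validity.** Take a minimizer for any permitted parameters, and round each quantity to an adjacent grid value, leaving endpoints unchanged. The result is a good labeling. Hence $U_k^*\le e^\gamma\tilde x_k$.

**Accuracy.** Take a good labeling, and recompute $R_i$ and $D_i$ exactly from its sizes and parameters. By induction along the tree, they differ from their labels by a factor of at most $e^{3n\gamma}$. So Eqn. (9) holds within $e^\beta$, where $\beta=6(n+1)\gamma$. We can thus choose $|\beta_i|\le\beta$ such that the pair $(I_i,e^{\beta_i}O_i)$ satisfies Eqn. (9) exactly.

Now replace each $a_i$ by $\pi_ia_i$, working down from the root, where $\pi_i=1$. The earlier replacements multiply $R_i$ by a factor $\sigma_i$, which is a weighted average of the $\pi_j$ of some ancestors. Set $\pi_i=\sigma_ie^{\beta_i}$. The $D_i$ do not change, so Eqn. (9) now holds exactly at every element. By induction, $|\ln\pi_i|\le n\beta$.

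The labeled sizes are therefore optimal for coefficients within a factor $e^{n\beta}$ of those given by the labeled parameters, which are permitted. Apply Theorem 3(a) and (b), centered at the latter, with $m=1$ and $\varepsilon=n\beta$. It gives $\tilde x_k\le e^{2n^2\beta}U_k^*$.

The returned value is thus at most $e^{\gamma+12n^2(n+1)\gamma}\,U_k^*$. Taking $\gamma$ to be a small constant times $\xi/n^3$ completes the proof. ∎

## REFERENCES

[1] J. Cong and K.-S. Leung, "Optimal wiresizing under Elmore delay model," *IEEE Trans. on Computer-Aided Design*, vol. 14, 1995.

[2] J. Cong and L. He, "An efficient approach to simultaneous transistor and interconnect sizing," in *Proc. Int. Conf. on Computer-Aided Design*, pp. 181–186, 1996.

[3] C. C. N. Chu and M. D. F. Wong, "Greedy wire-sizing is linear time," *IEEE Trans. on Computer-Aided Design*, vol. 18, 1999.

[4] J. Cong and L. He, "An efficient technique for device and interconnect optimization in deep submicron designs," in *Proc. Int. Symp. on Physical Design*, 1998.

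[5] J. Cong and L. He, "Theory and algorithm of local-refinement-based optimization with application to device and interconnect sizing," *IEEE Trans. on Computer-Aided Design*, vol. 18, 1999.

[6] E. Hansen, *Global Optimization Using Interval Analysis*. Marcel Dekker, 1992.

[7] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 25, pp. 1333–1336, 2003.

[8] D. Schlesinger and B. Flach, "Transforming an arbitrary minsum problem into a binary one," Tech. Rep. TUD-FI06-01, Dresden University of Technology, 2006.

[9] P. Kohli and P. H. S. Torr, "Measuring uncertainty in graph cut solutions," *Computer Vision and Image Understanding*, vol. 112, 2008.

[10] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming*, vol. 34, pp. 251–264, 1986.

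[11] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

[12] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, pp. 305–321, 1978.

[13] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Mathematics of Operations Research*, vol. 10, 1985.

[14] A. Shekhovtsov and V. Hlaváč, "On partial optimality by auxiliary submodular problems," arXiv:1109.1149, 2011.

[15] E. Garajová and M. Hladík, "On the optimal solution set in interval linear programming," *Computational Optimization and Applications*, vol. 72, pp. 269–292, 2019.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
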